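# The Approximability of Fair Labeled Clustering with Unassigned Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair labeled clustering, each center receives a label (an outcome), and each label has bounds on its demographic proportions, its number of points, and its number of centers. Esmaeili, Duppala, Dickerson, and Brubach showed that choosing the labels is NP-hard and gave an algorithm for a special case whose fairness guarantee holds in expectation. We determine the approximability of the general problem under the $k$-center objective, up to a logarithmic factor. For $R$ demographic groups and any number of labels, we give a deterministic $O(\frac R\varepsilon\log\frac R\varepsilon)$-approximation. It meets the center budgets exactly and meets every group count of every label within a factor $1\pm\varepsilon$, up to integer rounding. We prove that a ratio of $\Omega(R/\varepsilon)$ is unavoidable. For fixed $R$ and $\varepsilon$ the running time is $2^{(\log N)^{O(R)}}$ on inputs of size $N$. Under the Exponential Time Hypothesis, any finite ratio needs an exponent $(\log N)^{\Omega(R)}$. For $k$-median and $k$-means we obtain constant ratios with a weaker, aggregate bound on the violation.

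## 1 Introduction

Clustering is often used to make decisions about people. Applicants are grouped and each group is accepted or rejected, or residents are routed to facilities that offer different services. Esmaeili et al. [1] observed that fairness in such settings concerns the outcomes rather than the individual clusters. They attach a label to each center and require proportional representation within each label.

If the labels of the centers are given and there are constantly many labels, an optimal fair assignment can be found in polynomial time [1]. A planner, however, often has to decide which facility offers which service, subject to a budget for each service. This is *labeled clustering with unassigned labels* (LCUL). The problem is very expressive. A label that may receive no points models the selection of centers, and labels with one center each model clusters of prescribed size and composition.

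Two algorithms for LCUL appear in [1]. One tries all labelings. The other, for proportional constraints, draws the labels at random, and its authors note that they cannot prove concentration. This leaves open what it costs to compute a single solution that is nearly fair to every group in every label.

### 1.1 Our Contributions

Some violation must be allowed, since otherwise no finite ratio is possible unless P = NP [2]. We allow a relative error $\varepsilon$ in each group's count in each label. Unlike an additive error in the proportions, this remains meaningful for small minorities.

- **Algorithm (Theorem 3).** For $k$-center we obtain the ratio $O(\frac R\varepsilon\log\frac R\varepsilon)$ under all three constraints of LCUL. The ratio does not depend on the number of points, centers, or labels. For fixed $R$ and $\varepsilon$ the time is quasi-polynomial, and it is polynomial if the label sizes are bounded.
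- **The ratio is optimal up to the logarithm (Theorem 1).** A ratio of $cR/\varepsilon$ is NP-hard for an absolute constant $c>0$, even with bounded label sizes. In particular, no absolute constant works for all $\varepsilon$, even with two groups.
- **Quasi-polynomial time is necessary (Theorem 2).** Under the Exponential Time Hypothesis (ETH), six groups rule out polynomial time for any finite ratio. The power of $\log N$ in the exponent must grow linearly with $R$.
- **Sum objectives (Theorem 4).** For $k$-median and $k$-means we obtain ratios depending only on $R$ and $\varepsilon$, with total violation $\varepsilon n$. We do not prove the per-label guarantee for these two objectives.

The hardness proofs are in the appendix.

## 2 Related Work

Cluster-level group fairness was introduced by Chierichetti et al. [3]. When all clusters have the same proportion bounds, LP rounding gives absolute constant ratios with a small additive violation [4, 5]. Such constraints have also been combined with diversity constraints on the centers [6, 7]. Theorem 1 separates LCUL from these problems. Many other constraints can be handled in time exponential in $k$ [8].

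The closest algorithmic work is that of Chakrabarty, Krishnaswamy, and Kumar [2] on heterogeneous capacitated $k$-center. This is LCUL with one group, where each label has one center and only an upper bound on its size. With capacity violation $1+\varepsilon$, they obtain ratio $O(\varepsilon^{-1}\log n)$ in quasi-polynomial time. In polynomial time they obtain ratio $O(1)$ with violation $O(\log n)$. Theorem 3 removes the dependence on $n$ from the first ratio, and it also handles lower bounds, groups, and labels that span many centers.

We take from [2] the idea of splitting an instance into nearly isolated regions and a part where an LP can be rounded. Their constant-radius decomposition depends on an LP solution. Ours is computed beforehand and works for all groups at once. We also use region growing [9] and Beck–Fiala rounding [10]. Encoding the elements of a matching instance as vectors, as in Theorem 2, follows the lower bounds for vector scheduling in [11].

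## 3 Preliminaries and Problem Formulation

We are given a set $\mathcal C$ of $n$ points and a set $S$ of $k$ centers in a metric space with distance $d$. Several of them may share a location. Each point has one of $R$ colors (groups), and $\mathcal C^h$ is the set of points of color $h$. A solution consists of a labeling $\ell:S\to\mathcal L$ and an assignment $\phi:\mathcal C\to S$. Its cost is $(\sum_j d(j,\phi(j))^p)^{1/p}$, where $p=\infty,1,2$ for $k$-center, $k$-median, and $k$-means. The input size is $N$. For a function $f$ on centers, we write $f(A)=\sum_{i\in A}f(i)$.

### 3.1 Labeled Clustering with Unassigned Labels (LCUL)

A *profile* is a vector $\pi\in\mathbb Z_{\ge0}^R$, and $|\pi|=\sum_h\pi_h$. It is *admissible* for label $L$ if
$$l^L_h|\pi|\le\pi_h\le u^L_h|\pi|\ \text{ for all }h,\qquad (LB)_L\le|\pi|\le(UB)_L .$$
Let $n^L$ be the profile that counts, by color, the points assigned to centers with label $L$. A solution is *feasible* if each $n^L$ is admissible for $L$ and
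$$(CL)_L\le|\ell^{-1}(L)|\le(CU)_L\quad\text{for all }L\in\mathcal L.\tag{1}$$
We assume that a feasible solution exists, and OPT is the least cost of one. Let $U=\max\{2,\max_L(UB)_L\}$, where every $(UB)_L\le n$.

A solution is **$\varepsilon$-feasible** if (1) holds exactly and each label $L$ has an admissible profile $\pi^L$ with
$$\lfloor(1-\varepsilon)\pi^L_h\rfloor\le n^L_h\le\lceil(1+\varepsilon)\pi^L_h\rceil\quad\text{for all }h.\tag{2}$$
An **$(\alpha,\varepsilon)$-approximation** returns an $\varepsilon$-feasible solution of cost at most $\alpha\cdot\mathrm{OPT}$.

### 3.2 Two Rounding Tools

The first tool is a standard case of Hoffman's circulation theorem [12].

**Lemma 1.** *Consider a bipartite graph between points and centers, and numbers $0\le\mathrm{lo}(i)\le\mathrm{hi}(i)$. Suppose every set $A$ of centers has at least $\mathrm{lo}(A)$ neighbors. Then some fractional assignment uses each point at most once and gives each center $i$ load $\mathrm{lo}(i)$. Suppose also that $|X|\le\mathrm{hi}(\text{neighbors of }X)$ for every set $X$ of points. Then some fractional assignment uses each point exactly once and gives each $i$ a load in $[\mathrm{lo}(i),\mathrm{hi}(i)]$.*

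The second is a form of the Beck–Fiala theorem [10]. The appendix includes its short proof.

**Lemma 2.** *For each $i$ in a finite set, let $(y_{i\tau})_\tau$ be a probability vector. Whenever $y_{i\tau}>0$, let $g_{i\tau}$ be a nonnegative vector with $\|g_{i\tau}\|_1\le\Delta$. In polynomial time we can choose $\tau(i)$ with $y_{i\tau(i)}>0$ for every $i$ so that $\|\sum_i g_{i\tau(i)}-\sum_{i,\tau}y_{i\tau}g_{i\tau}\|_\infty\le2\Delta$.*

## 4 Algorithms and Theoretical Guarantees for LCUL

### 4.1 Computational Hardness of Approximating LCUL

We begin with the limits on the ratio and on the running time. Both hold even when the centers are points of $\mathcal C$.

**Theorem 1.** *Fix $R\ge2$ and $0<\varepsilon\le10^{-4}$. For $k$-center, it is NP-hard to distinguish instances with $\mathrm{OPT}\le1$ from instances in which every $\varepsilon$-feasible solution costs more than $10^{-5}R/\varepsilon$. This holds even if $U=O(1/\varepsilon)$.*

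The same bound therefore applies to quasi-polynomial algorithms, unless all of NP has such algorithms.

**Theorem 2.** *Fix $R\ge6$ and $\varepsilon\le1/2$, and assume ETH. For each of the three objectives, no $(\alpha,\varepsilon)$-approximation with finite $\alpha$ runs in time $2^{o((\log N)^{\lfloor R/3\rfloor})}$.*

### 4.2 A Nearly Optimal Algorithm for $k$-Center

**Theorem 3.** *For $0<\varepsilon\le1/2$, LCUL with the $k$-center objective has a deterministic $\big(O(\frac R\varepsilon\log\frac R\varepsilon),\varepsilon\big)$-approximation running in time $N^{(\varepsilon^{-1}\log U)^{O(R)}}$.*

The algorithm gives each center a *type*, which is a rounded profile. Whether the centers can be labeled depends only on the multiset of their types. The task is to place exactly such a multiset so that every center can be filled from nearby points.

A rounding error at a center is harmless if many well-separated centers nearby reach at least as many points. The centers without this property are locally sparse, so we can enclose them in *zones* of bounded radius with light boundaries. We treat the zones by dynamic programming and the other centers by an LP. One difficulty is that the points meant to absorb an error could themselves be lost to a boundary or to rounding. We therefore choose these points in advance and protect them in both steps.

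We use the parameters
$$\eta=\frac1{\lceil11/\varepsilon\rceil},\qquad K=\frac{8R}\eta,\qquad M=RK,\qquad\beta=\frac\eta{KM},$$
$$a=2+4R\Big(1+\Big\lceil\frac2\eta\ln\frac1\beta\Big\rceil\Big),\qquad\rho=8a+4,\qquad\sigma=2\rho+2a+2 .$$
Thus $\eta\le\varepsilon/11$ and $\sigma=O(\frac R\varepsilon\log\frac R\varepsilon)$.

Fix a threshold $r$. A point and a center are *adjacent* if their distance is at most $r$. Let $\Gamma(\cdot)$ denote the set of neighbors, and let $\Gamma_h(A)=\Gamma(A)\cap\mathcal C^h$. Two centers are one *hop* apart if they have a common neighbor, and $B(A,t)$ is the set of centers within $t$ hops of $A$. Every point of $\Gamma(B(i,t))$ is within distance $(2t+1)r$ of $i$.

> **Algorithm 1: LCUL for $k$-center**
>
> Try the point–center distances $r$ in increasing order, skipping those for which some point has no neighbor.
> 1. Construct the zones (Section 4.3).
> 2. Search for a successful plan (Section 4.4). If there is none, try the next $r$.
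> 3. Round the plan to a type and a label for each center (Lemma 7).
> 4. Assign the points by a flow (Section 4.5) and stop.

### 4.3 Constructing the Zones

Let $w_h(i)=\min\{U,|\Gamma_h(i)|\}$. A center $i$ is *$h$-flexible* if $w_h(i)=0$, or if $B(i,\rho)$ contains $K$ centers that are pairwise at least 3 hops apart and each have $w_h\ge w_h(i)$. We call these centers *witnesses*. A center is *rigid* if it fails to be $h$-flexible for some $h$.

**Lemma 3.** *A set of rigid centers with all pairwise hop distances in $[3,\rho]$ has fewer than $M$ members.*

*Proof.* Otherwise $K$ of them fail for the same color $h$. These $K$ centers are witnesses for the one among them with the smallest $w_h$, a contradiction. ∎

To *group* a set of weighted centers with radius $t$, repeatedly take the heaviest ungrouped center as a leader and group with it all ungrouped centers within $t$ hops. The leaders are more than $t$ hops apart. For each color $h$ we do this twice.

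- **Cells and reserves.** Group the non-rigid centers with $w_h>0$ by the weight $w_h$, with radius $\sigma$. The group of leader $v$ is its *cell* $Q_v$. Put $W_v=w_h(v)$. Choose $W_v$ neighbors of color $h$ from each of $K$ witnesses of $v$. These $KW_v$ points form the *reserve* $X_v$. Every center is adjacent to at most $W_v$ of them, because witnesses are at least 3 hops apart. All neighbors of $X_v$ lie in the *core* $O_v=B(v,\rho+1)$. The cores of one color are disjoint, and so are its reserves.
- **Hubs.** The *$h$-territory* of a center $z$ is $\Gamma_h(B(z,a))$. Group the rigid centers by the size of their $h$-territories, with radius $4a+2$. The leaders are the *$h$-hubs*. Their $h$-territories are disjoint.

The *protected sets* of color $h$ are its reserves and the $h$-territories of its hubs. The $h$-territory of any center $z$ meets at most one reserve, since the reserve's leader must be within $a+\rho+1=\sigma/2$ hops of $z$. It also meets at most one hub territory, since the hub must be within $2a+1$ hops.

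We now create zones one at a time, until all rigid centers are in zones. Pick a rigid center $z$ outside the current zones as the *seed*. A point is *live* if it has a neighbor outside the current zones. Its *depth* is the least hop distance from $z$ to such a neighbor. Choose $t\in\{2,\dots,a\}$ by the rule below. The new zone is $B(z,t)$ minus the earlier zones. It *encloses* the live points of depth less than $t$, and it *marks* those of depth $t$.

Any two neighbors of a point are at most one hop apart, so an enclosed point is never live again. A marked point may stay live and be marked again.

For a set $Y$ of live points, let $Y_t$, $Y_{<t}$ and $Y_{\le t}$ be its subsets of the indicated depths. We choose $t$ so that
$$|Y_t|\le\eta|Y_{<t}|+\beta|Y_{\le a}|\tag{3}$$
holds, for each color $h$, for the following sets $Y$:

- all live points of color $h$;
- the live points of color $h$ that have not yet been marked;
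- the live points of each of the at most two protected sets that meet the $h$-territory of $z$.

**Lemma 4.** *Such a $t$ exists.*

*Proof.* Fix $Y$. At the first $t$ violating (3) we have $|Y_{\le t}|>\beta|Y_{\le a}|$. At each later violation, $|Y_{\le t}|>(1+\eta)|Y_{<t}|$. So there are at most $1+\frac2\eta\ln\frac1\beta$ violations. The at most $4R$ sets together exclude at most $a-2$ of the $a-1$ choices. ∎

Let $S_0$ be the set of centers in no zone. From now on, *unmarked* means never marked, and $\Gamma_h^\circ(A)$ is the set of unmarked points in $\Gamma_h(A)$.

**Lemma 5.** *Let $A\subseteq S$, let $\mathcal Z$ be the set of zones meeting $A$, and let $h$ be a color.*

*(a) The neighbors of an unmarked point all lie in one zone or all lie in $S_0$.*

*(b) At least half of every protected set is unmarked.*

*(c) The zones of $\mathcal Z$ place at most $2\eta|\Gamma_h(B(A,2a))|$ marks on color $h$, counted with multiplicity.*

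*(d) At most $2\eta|\Gamma^\circ_h(B(A,\rho))|$ points of color $h$ receive their first mark from a zone of $\mathcal Z$.*

*Proof.* (a) If an unmarked point is adjacent to a zone, the first such zone encloses it and contains all its neighbors.

For the other parts, note that seeds are pairwise at least 3 hops apart. By Lemma 3, fewer than $M$ seeds lie within $\rho/2=4a+2$ hops of any center. Also, each point is enclosed at most once.

(b) A protected set $Y$ meets the territories of at most $KM$ seeds. Indeed, such a seed is within $2a+1$ hops of the hub, or within $a+1$ hops of one of the $K$ witnesses. Summing (3) over these seeds bounds the marks on $Y$ by $(\eta+KM\beta)|Y|=2\eta|Y|\le|Y|/2$.

(c) Sum (3) over $\mathcal Z$ for the set of all live points of color $h$. The territories involved lie in $\Gamma_h(B(A,2a))$, and each point is in fewer than $M$ of them. The claim follows from $\beta M\le\eta$.

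(d) Sum (3) over $\mathcal Z$ for the live points not yet marked. Those that are enclosed stay unmarked, so the first terms contribute at most $\eta|\Gamma_h^\circ(B(A,2a))|$. For the second terms, bound the size of each seed's territory by that of its $h$-hub. Each hub is used fewer than $M$ times. The territories of these hubs are disjoint, lie in $\Gamma_h(B(A,6a+2))$, and are at least half unmarked by (b). So the second terms contribute at most $2\beta M|\Gamma^\circ_h(B(A,\rho))|$, and $2\beta M\le\eta$. ∎

### 4.4 Choosing Types and Labels

A *type* is a vector of $R$ entries, each equal to $0$ or to a power $(1+\eta)^s\le U$ with integer $s\ge0$. There are $T=(\varepsilon^{-1}\log U)^{O(R)}$ types. The type of a vector in $\{0,\dots,U\}^R$ is obtained by rounding each entry down. For a multiset $\nu$ of types, let $\Sigma(\nu)$ be the sum of its members.

- $\nu$ *fits label $L$* if $(CL)_L\le|\nu|\le(CU)_L$ and some profile $\pi^L$ admissible for $L$ satisfies $\Sigma(\nu)\le\pi^L\le(1+\eta)\Sigma(\nu)$ coordinatewise.
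- $\nu$ *fits zone $Z$* if $|\nu|=|Z|$ and, for all $h$,
$$\frac{|\Gamma_h^\circ(Z)|}{1+\eta}\le\Sigma(\nu)_h\le|\Gamma_h(Z)|.\tag{4}$$

On $S_0$ we round an LP. The number of centers of each type must come out exactly, so we guess a few far-apart centers at which the counts can be corrected.

The *class* of a center $i$ is the type of $(w_h(i))_h$. A *kind* is a pair consisting of a class and a type. Put $P=(4R+2)T^2$.

A *plan* first specifies at most $PT^2$ *anchors* in $S_0$. Each anchor forms a singleton *block*. Each anchor also has a second, possibly empty block. Every non-anchor in $S_0$ within $4\sigma$ hops of an anchor joins the second block of one such anchor, by a fixed rule. Let $F$ be the rest of $S_0$.

The plan then specifies, for each block and for $F$, an integer count of centers of each kind. We require that every kind with a positive count in $F$ has $P$ anchors of that kind, pairwise more than $4\sigma$ hops apart. There are $(k+1)^{O(RT^6)}$ plans.

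The LP of a plan has nonnegative variables $y_{i\tau}$ and $x_{ij\tau}$, for $i\in S_0$, $j\in\Gamma(i)$ and types $\tau$. The $y$-variables must reproduce the plan's count of each kind in each block and in $F$. In addition,
$$\sum_\tau y_{i\tau}=1,\qquad x_{ij\tau}\le y_{i\tau},\qquad\tau_hy_{i\tau}\le\sum_{j\in\Gamma_h(i)}x_{ij\tau}\le(1+\eta)\tau_hy_{i\tau},\tag{5}$$
$$\sum_{i,\tau}x_{ij\tau}\le1\ \text{ for }j\in\Gamma(S_0),\quad\text{with equality if $j$ is unmarked.}\tag{6}$$
By (5), $y_{i\tau}>0$ implies $\tau_h\le w_h(i)$ for all $h$.

Let $\nu^0$ be the multiset of types that the plan prescribes for $S_0$. The plan *succeeds* if its LP is feasible and there are multisets $\nu^Z$ fitting the zones and $\nu^L$ fitting the labels with
$$\nu^0+\sum_Z\nu^Z=\sum_L\nu^L.\tag{7}$$
There are at most $(k+1)^T$ multisets of at most $k$ types. So (7) can be solved by a dynamic program that adds one zone or one label at a time.

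**Lemma 6.** *If $r=\mathrm{OPT}$, some plan succeeds.*

*Proof.* Give each center the type of its cluster's profile in an optimal solution. The resulting multisets fit the labels, and they fit the zones by Lemma 5(a).

For each kind, greedily select centers of that kind in $S_0$ that are pairwise more than $4\sigma$ hops apart. Stop when $P$ are selected or none can be added, and use the selected centers as anchors. A kind with fewer than $P$ anchors does not occur in $F$, by maximality. Take all counts from the optimal solution. Its indicator variables satisfy the LP, again by Lemma 5(a), and (7) holds. ∎

Fix any successful plan with LP solution $(x,y)$. For $i\in S_0$ write $\lambda_h(i)=\sum_\tau y_{i\tau}\tau_h$.

**Lemma 7.** *We can give each center $i$ a type $\tau(i)$ and a label so that the types in label $L$ form the multiset $\nu^L$. With $\mu_h(i)=\tau(i)_h$, there are numbers $\hat\mu_h(i)\ge0$ such that, for all $A\subseteq S$, zones $Z$, and cell leaders $v$ of color $h$:*

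*(a) $\mu_h(A)\le\hat\mu_h(B(A,8\sigma))$ and $\hat\mu_h(A)\le\mu_h(B(A,8\sigma))$;*

*(b) $\hat\mu_h(Z)=\Sigma(\nu^Z)_h$, and $\hat\mu_h(i)=0$ if $i\in S_0$ and $w_h(i)=0$;*

*(c) $|\hat\mu_h(Q_v\cap S_0)-\lambda_h(Q_v\cap S_0)|\le\eta KW_v$;*

*(d) $\hat\mu_h(O_v\cap S_0)\ge\sum_{i\in O_v\cap S_0}\sum_\tau y_{i\tau}\min\{\tau_h,W_v\}-\eta KW_v$.*

*Proof.* For $i\in S_0$, define a vector $g_{i\tau}$ with one coordinate for each kind, each cell, and each core. It has:

- entry $1$ for the kind formed by the class of $i$ and $\tau$;
- entry $\tau_h/W_v$ for the cell $Q_v$ of color $h$ containing $i$, if any;
- entry $\min\{\tau_h,W_v\}/W_v$ for the core $O_v$ of color $h$ containing $i$, if any.

All other entries are zero. If $y_{i\tau}>0$, then $\|g_{i\tau}\|_1\le2R+1$. Round $y$ on $F$ by Lemma 2. Each coordinate of $\sum y_{i\tau}g_{i\tau}$ changes by at most $4R+2$.

We next repair the counts. The errors in the counts of the kinds are integers. They sum to zero within each class, and the total surplus is at most $P$. While an error remains, take a surplus kind $(c,\tau)$ and a deficit kind $(c,\tau')$. Both have positive counts in $F$ in the plan. Choose an anchor of planned kind $(c,\tau)$ that is more than $2\sigma$ hops from all anchors changed so far, and change its type to $\tau'$. Such an anchor exists: fewer than $P$ anchors have been changed, and each excludes at most one of the $P$ candidates.

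The LP uses $\tau'$ at some center of class $c$. So the changed anchor $i$ satisfies $\tau'_h\le2w_h(i)$ for all $h$. Cells and cores have hop diameter at most $2\sigma$, so each contains at most one changed anchor. The total change in each cell or core coordinate is therefore at most $4R+4\le\eta K$.

Call the result $\hat y$. It still equals $y$ on the second blocks. Put $\hat\mu_h(i)=\sum_\tau\hat y_{i\tau}\tau_h$ for $i\in S_0$. This gives (c), (d), and the second part of (b).

On $F$ and on the anchors, $\hat y$ is integral and defines $\tau(i)$. In each second block, distribute the planned types arbitrarily. In each zone $Z$, distribute $\nu^Z$ arbitrarily and put $\hat\mu_h=\mu_h$. Then $\mu_h$ and $\hat\mu_h$ have the same total on each block and agree elsewhere. Blocks have hop diameter at most $8\sigma$, which gives (a). The types on $S_0$ form $\nu^0$, so (7) lets us split the centers among the labels as required. ∎

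### 4.5 Assigning the Points

We now show that the chosen types satisfy both conditions of Lemma 1.

**Lemma 8.** *For every color $h$, all $A\subseteq S$, and all $X\subseteq\mathcal C^h$,*
$$\mu_h(A)\le(1+3\eta)\,|\Gamma_h(B(A,11\sigma))|,\tag{8}$$
$$|X|\le(1+11\eta)\,\mu_h(B(\Gamma(X),11\sigma)).\tag{9}$$

*Proof.* For a set $A$ of centers, let $\mathcal Z$ be the set of zones meeting $A$. Let $V$ be the set of leaders of the color-$h$ cells meeting $A\cap S_0$, and let $Q=\bigcup_{v\in V}Q_v\cap S_0$. These zones and cells lie in $B(A,2\sigma)$.

*Proof of (8).* By Lemma 7(b,c) and (4)–(6),
$$\hat\mu_h(A)\le\sum_{Z\in\mathcal Z}|\Gamma_h(Z)|+|\Gamma_h(Q)|+\eta\sum_{v\in V}|X_v|.$$
A point adjacent to $Z$ is either marked or enclosed by $Z$. A point is enclosed at most once, and it then has no neighbor in $S_0$. By Lemma 5(c), the first two terms therefore total at most $(1+2\eta)|\Gamma_h(B(A,2\sigma))|$. The reserves in the last term are disjoint subsets of $\Gamma_h(B(A,2\sigma))$. Hence $\hat\mu_h(A)\le(1+3\eta)|\Gamma_h(B(A,2\sigma))|$ for every $A$, and Lemma 7(a) gives (8).

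*Proof of (9).* Put $A=\Gamma(X)$, and suppose first that all of $X$ is unmarked. Apply (4) to the points of $X$ adjacent to zones, and (5) and (6) to the others. With Lemma 7(b,c), this gives
$$|X|\le(1+\eta)\Big(\sum_{Z\in\mathcal Z}\hat\mu_h(Z)+\lambda_h(Q)\Big)\le(1+\eta)\Big(\hat\mu_h(B(A,2\sigma))+\eta\sum_{v\in V}KW_v\Big).\tag{10}$$

We bound the last sum using the reserves. Split the unmarked points of $X_v$ into the set $X'_v$ adjacent to zones and the set $X''_v$ adjacent to $S_0$. The LP covers $X''_v$ fully from $O_v\cap S_0$, and each center is adjacent to at most $W_v$ of these points. By (5) and Lemma 7(d),
$$|X''_v|\le(1+\eta)\sum_{i\in O_v\cap S_0}\sum_\tau y_{i\tau}\min\{\tau_h,W_v\}\le(1+\eta)\big(\hat\mu_h(O_v\cap S_0)+\eta KW_v\big).$$
Lemma 5(b) gives $|X_v'|+|X''_v|\ge KW_v/2$. Since $\eta(1+\eta)\le1/4$, it follows that
$$KW_v/4\le|X'_v|+(1+\eta)\hat\mu_h(O_v\cap S_0).$$

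Sum this over $v\in V$. The sets $X'_v$ are disjoint, so by (4) their total size is at most $1+\eta$ times the $\hat\mu_h$-mass of the zones adjacent to them. These zones and the disjoint sets $O_v\cap S_0$ lie within $\sigma+\rho+1+2a\le2\sigma$ hops of $A$. Thus $\sum_{v\in V}KW_v\le4(1+\eta)\hat\mu_h(B(A,2\sigma))$. Substituting in (10),
$$|X|\le(1+7\eta)\,\hat\mu_h(B(\Gamma(X),2\sigma))\quad\text{for every unmarked }X\subseteq\mathcal C^h.\tag{11}$$

Now let $X$ be arbitrary. Each marked point of $X$ received its first mark from a zone meeting $A$. By Lemma 5(d), there are at most $2\eta|\Gamma^\circ_h(B(A,\rho))|$ such points. The unmarked points of $X$ lie in $\Gamma^\circ_h(B(A,\rho))$. Applying (11) to that set, whose neighbors lie in $B(A,\rho+1)$, gives
$$|X|\le(1+2\eta)(1+7\eta)\,\hat\mu_h(B(A,3\sigma))\le(1+11\eta)\,\hat\mu_h(B(A,3\sigma)).$$
Lemma 7(a) now gives (9). ∎

*Proof of Theorem 3.* By Lemma 6, Algorithm 1 finds a successful plan at some $r\le\mathrm{OPT}$. The labeling of Lemma 7 satisfies (1).

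Fix a color $h$, and allow center $i$ to serve the points of $\Gamma_h(B(i,11\sigma))$. By Lemmas 1 and 8, all of $\mathcal C^h$ can be assigned fractionally so that each center $i$ has load between $\mu_h(i)/(1+3\eta)$ and $(1+11\eta)\mu_h(i)$. Since $\nu^L$ fits $L$, the total load of label $L$ lies between $(1-4\eta)\pi^L_h$ and $(1+11\eta)\pi^L_h$.

This is a fractional flow from points through centers to labels, and it respects the integer bounds (2). Hence an integral flow with the same bounds exists, and we can compute it. Doing so for every color yields an $\varepsilon$-feasible solution of cost at most $(22\sigma+1)r$.

There are $(k+1)^{O(RT^6)}$ plans for each $r$. Each is processed in time polynomial in $N$, $(k+1)^T$ and $(U+1)^R$. This gives the stated running time. ∎

### 4.6 The $k$-Median and $k$-Means Objectives

**Theorem 4.** *Let $p\in\{1,2\}$ and $0<\varepsilon\le 1/2$. Within the time bound of Theorem 3, we can find a solution satisfying (1) and admissible profiles $\pi^L$ with $\sum_L\|n^L-\pi^L\|_1\le\varepsilon n$. Its cost is $O(R\,\varepsilon^{-1-1/p}\log\frac R\varepsilon)\cdot\mathrm{OPT}$.*

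*Proof.* Modify Algorithm 1 as follows.

- Try every $r$, ignoring points without neighbors, and return the cheapest solution found.
- Drop the lower bound in (4) and the equality in (6).
- In the definition of fitting a label, replace the two-sided bound on $\pi^L$ by $\Sigma(\nu^L)\le\pi^L$.
- Require $\sum_L|\pi^L|=n$ and $\sum_L|\Sigma(\nu^L)|\ge(1-2\eta)n$. The dynamic program needs one more counter for this.

Lemma 7 and inequality (8) use none of the dropped conditions. So for any successful plan, the first part of Lemma 1 gives each center $i$ a fractional load $\mu_h(i)/(1+3\eta)$ of each color, within distance $(22\sigma+1)r$. The total is at least $(1-5\eta)n$, and label $L$ receives at most $\pi^L_h$ of color $h$. An integral flow achieves the same two bounds. Send the at most $5\eta n$ remaining points to their nearest centers. Then
$$\sum_L\|n^L-\pi^L\|_1\le10\eta n\le\varepsilon n,\qquad\mathrm{cost}^p\le\mathrm{OPT}^p+n(22\sigma+1)^pr^p .$$

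Let $r$ be the $(\lfloor\eta n\rfloor+1)$-th largest assignment distance in an optimal solution, so that $\eta n\,r^p\le\mathrm{OPT}^p$. Define the types from the at least $(1-\eta)n$ points that it assigns within distance $r$. Let $\pi^L$ be the full profile of label $L$ in that solution. The argument of Lemma 6 gives a successful plan, and the cost bound follows. ∎

## 5 Conclusion

With relative error $\varepsilon$ and $R\ge2$ groups, the best $k$-center ratio for LCUL lies between $\Omega(R/\varepsilon)$ and $O(\frac R\varepsilon\log\frac R\varepsilon)$, however many labels there are. Under ETH, the time needed is $2^{(\log N)^{\Theta(R)}}$. This paper does not remove the logarithmic gap, and it does not extend the per-label guarantee to $k$-median and $k$-means.

## References

1. S. A. Esmaeili, S. Duppala, J. P. Dickerson, B. Brubach. Fair labeled clustering. KDD 2022.
2. D. Chakrabarty, R. Krishnaswamy, A. Kumar. The heterogeneous capacitated $k$-center problem. IPCO 2017. arXiv:1611.07414.
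3. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.
4. I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.
5. S. K. Bera, D. Chakrabarty, N. J. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
6. J. Dickerson, S. A. Esmaeili, J. Morgenstern, C. J. Zhang. Doubly constrained fair clustering. arXiv:2305.19475.
7. N. Funk, A. Hennes, J. Hillebrand, S. Sturm. Constant-factor approximations for doubly constrained fair $k$-center, $k$-median and $k$-means. arXiv:2604.16061.
8. D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773.
9. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
10. J. Beck, T. Fiala. "Integer-making" theorems. Discrete Applied Mathematics, 1981.
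11. N. Bansal, T. Oosterwijk, T. Vredeveld, R. van der Zwaan. Approximating vector scheduling: almost matching upper and lower bounds. Algorithmica, 2016.
12. A. Schrijver. *Combinatorial Optimization*, Chapter 11. Springer, 2003.
13. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science, 1985.
14. K. Jansen, F. Land, K. Land. Bounding the running time of algorithms for scheduling and packing problems. SIAM J. Discrete Mathematics, 2016.

## Appendix A: Omitted Proofs

### Proof of Lemma 2

Call a variable *floating* if it lies in $(0,1)$. Call a coordinate *active* if its entries in the vectors $g_{i\tau}$ of the floating variables sum to more than $2\Delta$. Suppose $f>0$ variables float. Then fewer than $f/2$ coordinates are active, and at most $f/2$ indices $i$ have a floating variable. So some nonzero change of the floating variables preserves all active coordinates and all sums $\sum_\tau y_{i\tau}$. Move in that direction until a variable reaches $0$ or $1$, and repeat. A coordinate is unchanged while it is active, and it changes by at most $2\Delta$ afterwards. ∎

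In both reductions below, an *exact label* with profile $\pi$ has exactly one center and admits only $\pi$. It is obtained by setting $(LB)_L=(UB)_L=|\pi|$ and $l^L_h=u^L_h=\pi_h/|\pi|$.

### Proof of Theorem 1

We reduce from exact cover by 3-sets with $3q$ elements and $3q$ triples, where each element is in exactly three triples. This problem is NP-complete [13]. Its incidence graph is cubic and bipartite, so we can split its edges into perfect matchings $\kappa=1,2,3$. Put
$$g=\lfloor(R-2)/3\rfloor,\qquad D=\lfloor1/(6000\varepsilon)\rfloor .$$

**The metric.** Replace each edge of matching $\kappa$ by a path of $g+2$ segments, each made of $D$ unit edges. Starting at the triple, color the segments
$$\text{triple},\ (\kappa,1),\ \dots,\ (\kappa,g),\ \text{element}.$$
This uses $3g+2\le R$ colors. Distances are shortest-path distances, truncated at $(g+1)D$. There is one center at each vertex.

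The vertices between consecutive segments are *joints*, of *sorts* $(\kappa,0),\dots,(\kappa,g)$ in order. All other vertices are *inner*. A *pipe* is a connected component of the edges of one color, and each color has $3q$ pipes.

The pipe of a triple or an element is a tree with three legs, and its joint on matching $\kappa$ is its *port* $\kappa$. Every other pipe is a path, with port 1 on the triple's side and port 2 on the other side. A color and a port number determine the sort of the joint.

Two facts follow from the construction.

- **(F1)** Distinct pipes of the same color are at distance $(g+1)D$.
- **(F2)** Suppose two pipes have the two colors of a sort and are at distance less than $(g+1)D$. Then they meet at a joint.

Indeed, the vertices at distance less than $(g+1)D$ from a triple's or an element's pipe lie on its three subdivided edges and exclude their far endpoints. Also, a path between two different edges of one matching contains a whole subdivided edge.

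**The points.** A *unit* is $\lceil1/\varepsilon\rceil$ points. Let $(e_1,e_2,e_3)=(105,100,96)$. Each pipe has, in its own color, 420 units at every inner vertex and $e_s$ units at port $s$. The one exception is port 1 of an element pipe, which has $e_1-30$ units.

**The labels.** All labels are exact. For each inner vertex there is a label requesting 420 units of its color. For each sort there are $q$ labels with bit $b=1$ and $2q$ labels with bit $b=0$. Such a label requests the two colors of its sort:

- $e_s+30b$ units of the color on the triple's side, where $s$ is the sort's port in that color, except that sort $(3,0)$ requests $e_3-60b$ units;
- $e_{s'}-30b$ units of the other color, where $s'$ is the sort's port in that color.

Thus $U=420\lceil1/\varepsilon\rceil$. In each color the requests add up to the number of points, so the instance is feasible.

**An exact cover gives cost at most 1.** Give each inner vertex its own label. Give each joint a label of its sort, with bit 1 exactly when its triple is in the cover. In every pipe the requests then equal the supply, and the joints have a total surplus of at most 60 units. Route the surplus along the pipe to the joints in deficit. Each inner vertex on the way passes on its own points and keeps those it receives, so no point moves more than one edge.

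**An $\varepsilon$-feasible solution of cost less than $(g+1)D/2$ gives an exact cover.** Every positive request is at least $1/\varepsilon$ points. By (2), each label receives each requested color within a factor $1\pm2\varepsilon$, and it receives no other color. By (F1), it draws each of its colors from a single pipe.

A pipe holds $u<1260D$ units. Suppose the labels drawing from it request $u'$ units in total. Then $|u-u'|\le2\varepsilon u'\le4\varepsilon u<1$, so $u=u'$.

Modulo 2, 3 and 5, the only nonzero requests in a color belong to ports 1, 2 and 3, respectively. The supply of a pipe is $1$ modulo the prime of each of its ports. So each pipe serves at least one label for each of its ports. There are $3q$ pipes of each color and $3q$ labels of each sort, so it serves exactly one. Reading $u=u'$ modulo 420 now gives:

- at a triple pipe, $b_1+b_2-2b_3=0$, so its three bits are equal;
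- at a path pipe, the two bits are equal;
- at an element pipe, exactly one bit is 1.

Select the triples whose bits are 1. There are $q$ of them, because $q$ labels of sort $(1,0)$ have bit 1. Start at any element and follow its label with bit 1 from pipe to pipe. By (F2) we move along one subdivided edge, and we arrive at a selected triple containing that element. So $q$ triples cover all $3q$ elements, and they form an exact cover.

Finally, $g+1\ge R/4$ and $D\ge1/(12000\varepsilon)$, so $(g+1)D/2>10^{-5}R/\varepsilon$. ∎

### Proof of Theorem 2

Take an instance of 3-dimensional matching with ground sets $V_1,V_2,V_3$ of size $q$ and with $t$ triples. We may assume that $q<t\le q^3$ and that every element is in some triple. Under ETH, the problem has no $2^{o(q)}$-time algorithm [14].

Let $s=\lfloor R/3\rfloor\ge2$ and $b=\lceil q^{1/s}\rceil$. Give each $V_\kappa$ its own $s$ colors. Give each $v\in V_\kappa$ a distinct profile $c(v)$, with entries in $\{4,4^2,\dots,4^b\}$ on these colors and zero elsewhere.

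For each triple $(v_1,v_2,v_3)$, create a *site* holding points with profile $c(v_1)+c(v_2)+c(v_3)$. Three of these points are centers. Distances are $0$ within a site and $1$ between sites. The labels are:

- an exact label with profile $c(v)$ for each element $v$;
- a label *rest* with exactly $t-q$ centers and no other constraint;
- a label *closed* with exactly $2(t-q)$ centers and no points.

A perfect matching gives a feasible solution of cost 0. Each matched site takes the labels of its three elements. Every other site takes one *rest* center and two *closed* centers.

Conversely, consider an $\varepsilon$-feasible solution of cost 0. At least $q$ sites have no *rest* center. By (2), each of them needs an element label from each $V_\kappa$. There are only $q$ labels for each $V_\kappa$, so there are exactly $q$ such sites and each has exactly one label from each $V_\kappa$. That label takes all of the site's points in the colors of $V_\kappa$. Since $\varepsilon\le1/2$, the bounds (2) distinguish different powers of 4. So the label is that of the site's own element, and these $q$ sites form a perfect matching.

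An algorithm with a finite ratio must return cost 0 when $\mathrm{OPT}=0$, so it decides the matching instance. The construction has $\log N=O(q^{1/s})$ and takes time $2^{o(q)}$. A running time of $2^{o((\log N)^s)}=2^{o(q)}$ would therefore contradict ETH. ∎
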